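# Boosting Clipped Residuals Can Take Exponentially Many Rounds, Even with Two Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds BoostedAdaSSP, the private regression algorithm of Tang et al., needs to remove the bias caused by clipping. We work in its infinite-sample limit, with exactly linear labels bounded by $B$ and a fixed clipping threshold $\tau\le B$. With one categorical feature, $\lceil B/\tau\rceil$ rounds suffice. We show that with two categorical features and $d$ categories in total, the error on a fixed, rare pair of categories can grow linearly for $2^{\Omega(d)}B/\tau$ rounds, provided $B/\tau$ exceeds a constant multiple of $d$. Conversely, $2^{O(d\log d)}B/\tau$ rounds always give an exact fit. For $d\ge2$ arbitrary features, the worst-case number of rounds needed for root mean squared error $\alpha$ is $\Theta(2^dB/\tau+4^dB^2/\alpha^2)$, once $\tau/B$ and $\alpha/B$ are small enough in terms of $d$. Both lower bounds carry over to the private algorithm on sufficiently large samples.

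## 1 Introduction

Differentially private regression algorithms commonly limit the influence of a record by clipping its label. If the threshold is chosen without looking at the data, it may be far too small, and the fitted model is then biased. Tang et al. [T+23] address this with BoostedAdaSSP, which repeatedly fits the private learner AdaSSP [Wan18] to the clipped residuals of the current model.

We focus on their explanation of why this works. For estimating a Gaussian mean, their Proposition 5.2 shows that the infinite-sample algorithm has a warm-up period, after which the bias decays geometrically. For a mean of size $B$ and a threshold $\tau$ above the noise level, the warm-up lasts $O(B/\tau)$ rounds. The count matters because a $T$-round run adds noise proportional to $\tau\sqrt T$ in every round. One might expect a similar guarantee for regression, since each round solves a least squares problem and is unaffected by a linear change of features.

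We show that this extension fails, even when the labels are exactly linear. Our first example uses only two one-hot encoded features, with $d$ categories in total. For $B/\tau\ge Cd$, the error on one pair of categories is at least $t\tau$ in round $t$, for $2^{\Omega(d)}B/\tau$ rounds (Theorem 3.1). Clipping makes a rare category follow more common ones at a limited speed. We combine three such followers into a circuit that makes an error both larger and longer-lived, and then chain copies of the circuit. An upper bound shows that the exponent is correct up to a factor $O(\log d)$.

We also determine the worst case for squared error with $d\ge 2$ arbitrary features (Theorem 4.1). For sufficiently small $\tau/B$ and $\alpha/B$, reaching root mean squared error $\alpha$ takes $\Theta(2^dB/\tau+4^dB^2/\alpha^2)$ rounds. In particular, a number of rounds $T$ that guarantees error $\tau$ in this regime has $\tau\sqrt T=\Omega(2^dB)$. The noise in each residual query is then exponentially larger than in a single run of AdaSSP with the correct label bound.

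These are worst-case results, and they do not conflict with the experiments in [T+23]. The examples contain very rare feature vectors, as any exponential example must (Section 2.2). The constant in the exponent of Theorem 3.1 is very small, and we do not bound the sample size at which the private algorithm exhibits this behavior.

Finally, the slowdown comes from the choice to clip residuals. One can instead split each label into $\lceil B/\tau\rceil$ pieces of size at most $\tau$, fit each piece, and add the fits. In the infinite-sample limit this recovers the exact model for any features.

### 1.1 Additional Related Work

Without noise, the algorithm is the modified-residuals method of Huber and Dutter [HD74] with a fixed scale. Its connection to the Huber loss is noted in [T+23], and [SSTT21] makes the same connection for gradient clipping.

Later analyses of iterative private regression obtain fast convergence under distributional assumptions on the features [VTJ22, L+23, B+24, CYZZ26]. Lev et al. [L+26] analyze a closely related preconditioned iteration on fixed data, with a threshold large enough that clipping is unlikely to occur. We allow active clipping and arbitrary finitely supported features, and our upper bounds involve no condition number.

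As $\tau\to0$, the iteration resembles the gradient flow of an $L^1$ norm. Bungert et al. [BBCN19] bound the extinction time of such flows from below by a dual norm and from above using a Poincaré constant.

Our constructions use several classical ideas. The sign pattern in Section 4 is that of Wilkinson's example of exponential growth in Gaussian elimination [Wil61]. Its final phase uses the slow convergence of Landweber iteration under a source condition [EHN96]. Section 3 uses widely separated weights, as in layered least squares [VY96], and is motivated by passive circuits with gain above one [Eps51].

## 2 Preliminaries

An *instance* is a finitely supported distribution of feature vectors $x$, with labels $y(x)=\langle\theta^*,x\rangle\in[-B,B]$. For functions on the support, write $\langle f,g\rangle=\mathbb E[fg]$, $\|f\|^2=\mathbb E f^2$ and $\|f\|_1=\mathbb E|f|$. Let $V$ be the space of linear prediction functions and $P$ the orthogonal projection onto $V$. The operator $C_\tau$ clips to $[-\tau,\tau]$. We always assume $\tau\le B$.

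### 2.1 BoostedAdaSSP

Given $n$ samples, BoostedAdaSSP starts from $\theta_0=0$ and performs $T$ updates

$$\theta_{t+1}=\theta_t+\Big(\sum_i x_ix_i^\top+\Xi+\hat\lambda I\Big)^{-1}\Big(\sum_i x_i\,C_\tau(y_i-\langle\theta_t,x_i\rangle)+\xi_t\Big).$$

Here $\Xi$ and $\xi_t$ are Gaussian privacy noise, whose scales do not depend on $n$. We take the ridge parameter $\hat\lambda$ from the AdaSSP rule in [Wan18], so it is bounded independently of $n$. We drop redundant features and rescale so that $\|x\|_2\le1$. Neither operation changes $V$.

### 2.2 The Infinite-sample Algorithm

Following [T+23], we isolate the bias by passing to infinitely many samples. The residuals then satisfy

$$r_0=y,\qquad c_t=C_\tau(r_t),\qquad r_{t+1}=r_t-Pc_t=P(r_t-c_t).\tag{1}$$

**Lemma 2.1.** *Fix an instance, $T$, $\tau$ and the privacy parameters. Run BoostedAdaSSP on $n$ independent samples, with $\mathcal N(0,\sigma^2)$ noise added to the labels. As $n\to\infty$ and $\sigma\to0$, the error $\langle\theta^*-\theta_T,x\rangle$ converges in probability to $r_T(x)$ at every point of the support.*

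*Proof.* Divide both parentheses in the update by $n$. The first converges to $\mathbb E xx^\top$. The second converges to $\mathbb E[x\,C_\tau(y-\langle\theta,x\rangle)]$ uniformly in $\theta$, because the empirical frequencies converge and $C_\tau$ is bounded and 1-Lipschitz. The limiting update is continuous, so the claim follows by induction on the round. ∎

In all proofs we rescale so that $\tau=1$. Summing (1) gives

$$r_t=Pv_t,\qquad v_t=y-\sum_{s<t}c_s,\qquad \|v_t\|_\infty\le b_t:=B+t.\tag{2}$$

Equation (1) also shows that $\|r_t\|$ is nonincreasing. For $a\ne0$ and $s>0$, the pointwise bound $(|a|-s)_+\le(1-s/\|a\|_\infty)_+|a|$ gives

$$\|(|a|-s)_+\|\le\big(\|a\|-s\|a\|/\|a\|_\infty\big)_+.\tag{3}$$

Hence, if every point has probability at least $\pi$, the fit is exact after $\lceil B/(\tau\sqrt\pi)\rceil$ rounds.

## 3 Slow Boosting via Two Categorical Features

A *table* is an instance whose features are the one-hot encodings of two categorical variables. A *cell* is a pair of categories with positive probability.

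**Theorem 3.1.** *There are absolute constants $c,C>0$ for which iteration (1) has the following properties.*

1. *If $d\ge C$ and $B/\tau\ge Cd$, there is a table with at most $d$ categories in total and a cell $x$ such that*
$$|r_t(x)|>t\tau\qquad\text{for all } t\le2^{cd}B/\tau.$$
2. *On every table with at most $d$ categories, $r_t=0$ for all $t\ge(d^3+2)^dB/\tau$.*

We prove the first part in this section. The second is proved in Appendix A.1.2.

### 3.1 Tables as Networks

A table is a weighted bipartite graph, with categories as vertices and cells as edges. After negating the coefficients on one side, a residual is the difference of two vertex values. Since clipping is odd, the orientation of an edge does not matter.

It is convenient to allow more general *networks*. A network is a connected multigraph with a ground vertex of value zero. Each link $ij$ has a conductance $q_{ij}>0$ and its own threshold $\vartheta_{ij}>0$. One round subtracts from the vertex values $\phi$ the minimizer $\xi$, zero at the ground, of

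$$\sum_{ij}q_{ij}\big(\xi_i-\xi_j-C_{\vartheta_{ij}}(\phi_i-\phi_j)\big)^2.\tag{4}$$

**Lemma 3.2.** *Suppose that $\Lambda\vartheta_{ij}$ is an even integer for every link. Replacing each link by a path of $\Lambda\vartheta_{ij}$ cells gives a table on which, in every round of (1), each cell of that path has residual $\pm(\phi_i-\phi_j)/\vartheta_{ij}$.*

*Proof.* The resulting graph is simple and bipartite. Give the cells of a path probabilities proportional to $q_{ij}\vartheta_{ij}$. Give the original vertices the values $\Lambda\phi$, and interpolate linearly along the paths.

The clipped residuals along a path are equal. The normal equations at its interior vertices therefore force the update to be linear along it. If the update at the original vertices is $\Lambda\xi$, the least squares objective is a constant multiple of (4). Induction on the round completes the proof. ∎

### 3.2 Followers as Building Blocks

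Fix a small absolute constant $\eta>0$ with $1/\eta$ an integer, and let $p=\eta^2$. We identify a vertex with its sequence of values, and write $\partial U(t)=U(t+1)-U(t)$.

We build a network one vertex at a time, starting from the ground. The $i$-th vertex $U$ has a *speed* $s\in\{1,1+\eta,2\}$ and two links to earlier vertices:

- a link to its *anchor* $A$, with conductance $\lambda^i(1-p)$ and threshold $p$;
- a link to its *target* $M$, with conductance $\lambda^ip$ and threshold $s/p$.

We write $U=\mathsf F(A,M,s)$. Lemma 3.2 applies with $\Lambda=2/p$, so each vertex costs a constant number of categories.

Divide the normal equation of (4) at the $i$-th vertex by $\lambda^i$, and let $\lambda\to0$. Links from later vertices disappear, leaving

$$\partial U=(1-p)\big(\partial A+C_p(A-U)\big)+p\big(\partial M+C_{s/p}(M-U)\big).\tag{5}$$

The matrix of this limiting system is triangular with unit diagonal. The map describing one round is therefore jointly continuous in $\lambda$ and the vertex values at $\lambda=0$. Over any fixed number of rounds, the true values converge to those given by (5).

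The rule is odd in the vertex values. By adding a mirror copy of each vertex with negated initial value, we may use $-U$ as an anchor whenever $U$ is available.

### 3.3 Amplifying a Pulse

For small $p$, a vertex moves with its anchor and also approaches its target at speed $s$. To see how this gives amplification, let $S$ be the ideal operator that follows its input at speed at most one. A follower with unit speed behaves like $A+S(M-A)$.

Let $X$ rise with slope one to height $1$ and then fall with slope one to zero. Then $S(2X)$ has the same shape, with height $4/3$. No vertex carries $2X$, but one follower produces $Y=-X+S(2X)$. A second produces $Z=Y+S(X-Y)$, which cancels the unwanted term $-X$ up to time $2$. A third produces $S(Z)=S(2X)$.

For the proof we need a class of shapes that the actual rule (5) preserves. Set

$$D=\frac2p,\qquad W=\frac{60D}\eta,\qquad G=3D+6W+6,\qquad h_0=\frac G{\eta p},\qquad \beta=\frac1{1-p}-p\ge1.$$

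**Definition 3.3.** A sequence $X$ is an *$(h,o)$-pulse* if

- (i) $|\partial X|\le1+5p$ at all times;
- (ii) $\partial X(t)\ge1-5p$ for $t<h$, and $X(t)\ge o+\beta t$ for $t\le h$;
- (iii) $\partial X(t)\le-1+5p$ for $h+W\le t\le1.99h$;
- (iv) $X(t)=0$ for $t\ge2.01h$.

**Proposition 3.4.** *If $\eta$ is small enough, the following hold under rule (5).*

1. *If $H\ge2h_0$ and $1\le o\le\eta H/2$, two followers with initial values in $[0,3H]$ produce an $(h,o)$-pulse $X$ with $h\ge H/2$ and $X(0)\le\eta h$.*
2. *Let $X$ be an $(h,o)$-pulse with $h\ge h_0$, $o\ge G+1$ and $X(0)\le\eta h$. Then*
$$Y=\mathsf F(-X,X,1+\eta),\qquad Z=\mathsf F(Y,X,1),\qquad X^+=\mathsf F(0,Z,1),$$
*with suitable initial values in $[0,X(0)]$, produce an $(h^+,o-G)$-pulse $X^+$ with $h^+\ge1.3h$.*

*Proof of Theorem 3.1, part 1.* Take $H=pB/6$ and $o=(K+1)G$. Create one pulse and amplify it $K$ times. The table has $O(K+1)$ categories, so we can take $K=\Theta(d)$. The conditions on $H$ then hold when $B\ge Cd$.

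All initial vertex values lie in $[-3H,3H]$, and all thresholds are at least $p$. By Lemma 3.2, the labels are bounded by $6H/p=B$.

The last pulse is at least $1+t$ for all $t\le1.3^KH/2$, and its anchor is the ground. For small enough $\lambda>0$, each cell on its anchor link therefore has residual larger than $t$ in absolute value throughout this period. For $d\ge C$, the period is at least $2^{cd}B$. ∎

Proposition 3.4 is proved in Appendix A.1.1.

## 4 Theoretical Analysis for General Features

The cell in Theorem 3.1 is rare and contributes little to the squared error. We now measure squared error directly. Let $T(d,B,\tau,\alpha)$ be the supremum, over instances with at most $d$ features, of the first round of (1) in which $\|r_t\|\le\alpha$.

**Theorem 4.1.** *For all $d$, $\tau\le B$ and $\alpha>0$,*

$$T(d,B,\tau,\alpha)\le 8\cdot\frac{2^dB}{\tau}+128\cdot\frac{4^dB^2}{\alpha^2}.$$

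*There is an absolute constant $c>0$, and for each $d\ge2$ a number $\gamma_d>0$, such that whenever $\tau,\alpha\le\gamma_dB$,*

$$T(d,B,\tau,\alpha)\ge c\Big(\frac{2^dB}{\tau}+\frac{4^dB^2}{\alpha^2}\Big).$$

As in [T+23], we separate a warm-up from a period of decay. With $\tau=1$, define the Huber loss of round $t$ by

$$\mathcal H_t=\tfrac12\|c_t\|^2+\|r_t-c_t\|_1\ \ge\ \|r_t\|_1-\tfrac12,$$

and let $N$ be the first round with $\mathcal H_N\le1/2$.

**Proposition 4.2.** *We have $b_N\le2^{d+3}B$, and $\|r_t\|^2\le2b_N^2/b_t$ for all $t\ge N$.*

The next proposition shows that both estimates are attained up to absolute constants. During an exponentially long warm-up, one common point is clipped in the same direction in every round. The accumulated error is stored in a feature that the algorithm corrects slowly.

**Proposition 4.3.** *For $d\ge2$ there are $B_d,a_d>0$ with the following property. For each $B\ge B_d$ there is an integer $T_0\ge2^{d-4}B$ such that, for every integer $T\ge T_0$, some instance with $d$ features has*

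$$\|r_t\|\ge a_dB\quad(t<T_0),\qquad \|r_T\|^2\ge\frac{T_0^2}{432\,T}.$$

*Proof of Theorem 4.1.* Proposition 4.2 gives error at most $\alpha$ in round $\max\{N,\lfloor2b_N^2/\alpha^2\rfloor\}$, which proves the upper bound.

For the lower bound, take $\gamma_d<\min\{a_d,1/B_d\}$. By Proposition 4.3, at least $T_0$ rounds are needed. Put $R=T_0^2/(432\alpha^2)$. If $R\ge4T_0$, the instance for $T=\lceil R/2\rceil$ needs more than $R/2$ rounds. Otherwise $T_0>R/4$. In both cases at least $\max\{T_0,R/4\}$ rounds are needed. ∎

Propositions 4.2 and 4.3 are proved in Appendix A.2.

## References

[B+24] G. Brown et al. Private gradient descent for linear regression: Tighter error bounds and instance-specific uncertainty estimation. arXiv:2402.13531.

[BBCN19] L. Bungert, M. Burger, A. Chambolle, M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. arXiv:1901.06979.

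[CYZZ26] J. Chang, L. Yang, M. Zha, W.-X. Zhou. Adapting to noise tails in private linear regression. arXiv:2603.07505.

[EHN96] H. Engl, M. Hanke, A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[Eps51] H. Epstein. Synthesis of passive RC networks with gains greater than unity. *Proc. IRE*, 1951.

[HD74] P. Huber, R. Dutter. Numerical solution of robust regression problems. *COMPSTAT*, 1974.

[L+23] X. Liu, P. Jain, W. Kong, S. Oh, A. Suggala. Near optimal private and robust linear regression. arXiv:2301.13273.

[L+26] O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545.

[SSTT21] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

[T+23] S. Tang, S. Aydore, M. Kearns, S. Rho, A. Roth, Y. Wang, Y.-X. Wang, Z. S. Wu. Improved differentially private regression via gradient boosting. arXiv:2303.03451.

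[VTJ22] P. Varshney, A. Thakurta, P. Jain. (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686.

[VY96] S. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 1996.

[Wan18] Y.-X. Wang. Revisiting differentially private linear regression: Optimal and adaptive prediction & estimation in unbounded domain. arXiv:1803.02596.

[Wil61] J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM*, 1961.

## A Appendix

### A.1 Omitted Proofs in Section 3

#### A.1.1 Proof of Proposition 3.4

Constants in $O(\cdot)$ are independent of $\eta$, which is chosen last. Definition 3.3 contains no such constants, so they do not accumulate from one amplification to the next. When $h\ge h_0$, each of $D/p$, $W$ and $G$ is at most $\eta h$.

We use two consequences of (5). First, if $|\partial A|,|\partial M|\le4$, then

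$$\partial U=\partial A+C_s\big(p(M-U)\big)+O(p).\tag{6}$$

The middle term equals $\pm s$ when $|M-U|\ge D$.

Second, suppose $A=M=0$ from time $t$ onward. Then $U$ moves toward zero without crossing it. It moves by at least $\min\{|U|,p\}$ per round, and by at least $1$ while $|U|\ge D$. Hence

$$U\text{ vanishes from time } t+|U(t)|+D/p+2\text{ onward.}\tag{7}$$

The following lemma describes the last follower in both parts of the proposition.

**Lemma A.1.** *Let $H\ge h_0$, $o\ge1$ and $|\partial Z|\le4$. Suppose there are times $t_1=H+O(\eta H)$ and $t_2\in[1.4H,1.9H]$ such that*

- *(a) $Z(t)\ge o+2D+\beta t$ for $t\le t_1$, and $Z(t_1)=H+O(\eta H)$;*
- *(b) $\partial Z(t)\le-1-3\eta/4$ for $t_1+4D\le t<t_2$;*
- *(c) $Z=O(\eta H)$ from time $t_2$ onward, and $Z=0$ from time $2H+O(\eta H)$ onward.*

*Then $U=\mathsf F(0,Z,1)$, started at $(1-p)o+pZ(0)$, is an $(h,o)$-pulse with $h=H+O(\eta H)$.*

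*Proof.* By (5), $\partial U$ is within $5p$ of $C_1(p(Z-U))$. This gives (i).

Let $h$ be the first time at which $Z-U<D$. We claim that

$$U(t)=(1-p)(o+\beta t)+pZ(t)\qquad(t\le h).$$

If this holds at some $t<h$, then $Z-U=(1-p)(Z-o-\beta t)\ge D$, so $U\ge o+\beta t\ge p$. Both links are clipped, and $\partial U=1-p(1-p)+p\,\partial Z=(1-p)\beta+p\,\partial Z$. This proves the claim. By (a), $h>t_1$. Since $Z(h)-U(h)\ge D-6>0$, property (ii) follows.

At time $t_1$ we have $Z-U=O(\eta H)$. From $t_1+4D$ until $h$, this difference falls by at least $2$ per round, by (b). Thus both $h$ and $U(h)$ equal $H+O(\eta H)$.

At time $h+4D$ we have $U-Z\ge-25D$. From then until $t_2$, (i) and (b) give $\partial(U-Z)\ge\eta/2$. Hence $U-Z\ge D$ on $[h+W,t_2]$. While that inequality holds, $|\partial U+1|\le5p$ and $U=2H-t+O(\eta H)$. By (c), it continues to hold until time $2H-O(\eta H)>1.99h$. This proves (iii).

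From then on $U=O(\eta H)$, because $U$ moves toward zero whenever $|U|\ge|Z|+D$. By (c) and (7), it vanishes from time $2H+O(\eta H)<2.01h$ onward. This proves (iv). ∎

**Part 1.** Let $Z=\mathsf F(0,0,2)$ with $Z(0)=3H$. It falls by $2+p(1-p)$ per round while $Z\ge D$. Let $t_1$ be the last time with $Z\ge o+2D+\beta t$, and let $t_2=1.5H+O(\eta H)$ be the first time with $Z<D$. Together with (7), this verifies the hypotheses of Lemma A.1. The resulting pulse has $h\ge H/2$, and it starts at a value at most $\eta H/2+3pH\le\eta h$.

**Part 2.** Set $Y(0)=0$ and $Z(0)=X(0)$. We verify the hypotheses of Lemma A.1 with $H=4h/3$ and with $o-G$ in place of $o$. This suffices, since the initial value in the lemma then lies in $[0,X(0)]$.

Rule (5) gives $|\partial Y|\le2.5$ and $|\partial Z|\le4$, so (6) applies. By Definition 3.3,

$$X(t)=\min\{t,2h-t\}+O(\eta h)\quad(t\le1.99h),\qquad |X(t)|\le0.03h\quad(t\ge1.99h).$$

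*Condition (a).* Let $t_1$ be the first time with $X-Y<D$. Before $t_1$,

$$\partial Y=-\partial X+1+\eta+O(p).$$

Thus $X-Y$, which starts above $D$, increases up to time $h$. Summing the same equation gives $X+Y=t+O(\eta h)$, so $X-Y=4h-3t+O(\eta h)$ for $h\le t\le\min\{t_1,1.99h\}$. It follows that $t_1=4h/3+O(\eta h)$.

For $t<h$ we have $\partial Y=\eta+O(p)$. If $X-Z\ge D$, then $\partial Z=1+\eta+O(p)>\partial X$. If $Z-X\ge D$, then $\partial Z<0<\partial X$. Hence $|X-Z|\le D+6$ up to time $h$.

In the next $W$ rounds, $Z-\beta t$ loses at most $6W$. On $[h+W,t_1)$ we have $\partial Y=2+\eta+O(p)$, so $\partial Z\ge1+\eta-O(p)\ge\beta$. Therefore

$$Z(t)\ge o-D-6-6W+\beta t=(o-G)+2D+\beta t\qquad(t\le t_1).$$

On $[h+W,t_1)$, the difference $Z-X$ grows by at least $1$ per round. It reaches $D$ within $G$ rounds, after which $\partial Z=1+O(\eta)$. Thus $Z(t_1)=4h/3+O(\eta h)$.

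*Condition (b).* On $[t_1,1.99h]$ we have $\partial(Y-X)\ge2-(1+\eta)-O(p)\ge1/2$. So $Y-X\ge D$ on $[t_1+4D,1.99h]$. At time $t_1+4D$ we also have $Z-X=2h/3+O(\eta h)\ge D$.

While both differences remain at least $D$,

$$\partial Y=-\partial X-1-\eta+O(p),\qquad \partial Z=-\partial X-2-\eta+O(p)\le-1-\tfrac34\eta,$$

and consequently

$$X+Y=\tfrac83h-t+O(\eta h),\qquad X+Z=\tfrac{14}3h-2t+O(\eta h).$$

These formulas give $Z-X=2h/3+O(\eta h)$ up to time $1.99h$. They also show that both differences exceed $h/2$ on $[1.99h,2.01h]$. Afterward $X=0$, so the period ends when $Z$ drops below $D$. This happens at a time $t_2=7h/3+O(\eta h)\in[1.4H,1.9H]$, with $Y(t_2)=h/3+O(\eta h)$.

*Condition (c).* From $t_2$ onward, $-1-2\eta\le\partial Y\le0$. By (7), $Y$ vanishes from time $8h/3+O(\eta h)$ onward. Until then, (6) gives $\partial Z<0$ when $Z\ge D$, and $\partial Z\ge-3\eta$ when $Z\le-D$. Hence $Z=O(\eta h)$. Once $Y=0$, the value $|Z|$ decreases to zero within $O(\eta h)$ rounds, again by (7). ∎

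#### A.1.2 Proof of Theorem 3.1, Part 2

Take a maximum-weight spanning forest of the table, with edge probabilities $\omega_1\ge\dots\ge\omega_m$, where $m<d$. Put $\omega_{m+1}=0$ and $w_k=d\sqrt{\omega_{k+1}}$.

Let $U_k\subseteq V$ consist of the functions vanishing on the first $k$ forest edges, and let $P_k$ be the projection onto $U_k$. By maximality of the forest, these functions vanish on every edge heavier than $\omega_{k+1}$. There are at most $d^2$ edges, so (2) gives

$$\|P_kr_t\|\le b_tw_k.\tag{8}$$

We first show that $\|P_kf\|_\infty\le(d-1)\|f\|_\infty$ for every $f$. Represent $P_kf$ by vertex values, and consider a gap of size $g$ between two consecutive values. The indicator of the vertices above the gap defines a function $\chi\in U_k$, and

$$g\|\chi\|_1\le\langle P_kf,\chi\rangle=\langle f,\chi\rangle\le\|f\|_\infty\|\chi\|_1.$$

Every gap crossed by an edge thus has size at most $\|f\|_\infty$. An edge crosses at most $d-1$ gaps, which proves the bound.

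Now let $k\ge1$ and let $a\in V$ be orthogonal to $U_k$. Let $a'\in V$ agree with $a$ on the first $k$ forest edges and vanish on the other forest edges. Then $\|a'\|_\infty\le d\|a\|/\sqrt{\omega_k}$ and $a=a'-P_ka'$. Hence

$$\|a\|_\infty\le d^3\|a\|/w_{k-1}.\tag{9}$$

Apply this to $a=r_t-P_kr_t$. By (8), $\rho_t:=(\|r_t\|^2-b_t^2w_k^2)_+^{1/2}$ is at most $\|a\|$. If $\rho_t>0$, put $\ell=\min\{\rho_t,w_{k-1}/d^3\}$. By (9), $\ell a/\|a\|$ is bounded by $1$. Among such functions, $c_t$ is closest to $r_t$, so

$$\|r_{t+1}\|^2\le\big\|r_t-\ell a/\|a\|\big\|^2\le\|r_t\|^2-2\ell\rho_t+\ell^2.$$

Thus $\rho_{t+1}\le\rho_t-\ell$.

Starting from a time $s$ with $\|r_s\|\le b_sw_{k-1}$, we therefore reach $\|r_t\|\le b_tw_k$ within $\lceil d^3b_s\rceil$ rounds. At that time $b_t\le(d^3+2)b_s$. Since $\|r_0\|\le Bw_0$ and $w_m=0$, applying this for $k=1,\dots,m$ completes the proof. ∎

### A.2 Omitted Proofs in Section 4

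#### A.2.1 Proof of Proposition 4.2

We may assume $\dim V=d$. Write $E_t=\|r_t\|^2$ and $J_t=\|r_t\|_1$. From (1) and (2),

$$E_{t+1}\le E_t-2\langle r_t,c_t\rangle+\|c_t\|^2=E_t-2\mathcal H_t,\qquad E_t=\langle v_t,r_t\rangle\le b_tJ_t.\tag{10}$$

In particular, $N$ is finite. The following lemma divides the warm-up into $d$ phases.

**Lemma A.2.** *There are $h_1,\dots,h_d>0$ such that, with $w_k^2=\sum_{j>k}h_j^2$, we have $E_0\le B^2w_0^2$ and*

$$J_t+b_tw_k^2\ge h_k\,(E_t-b_t^2w_k^2)_+^{1/2}\qquad(1\le k\le d,\ t\ge0).$$

*Proof.* Choose $e_d,\dots,e_1$ in this order, letting $e_k$ minimize $\|\cdot\|_1$ over unit vectors of $V$ orthogonal to $e_{k+1},\dots,e_d$. Put $h_k=\|e_k\|_1$. By (2), $|\langle r_t,e_j\rangle|\le b_th_j$, which gives the first claim.

Let $a$ be the projection of $r_t$ onto the span of $e_1,\dots,e_k$. Then $\|a\|^2\ge E_t-b_t^2w_k^2$ and $h_k\|a\|\le\|a\|_1\le J_t+b_tw_k^2$. ∎

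**The warm-up.** Let $M\le N$ be the first time with $b_M\ge b_N/2$. For $t<M$, (10) gives $E_t\ge N-t\ge b_N/2$, and hence $J_t\ge b_N/(2b_t)$. Therefore

$$\mathcal H_t\ge J_t-\tfrac12\ge\gamma_tJ_t,\qquad \gamma_t:=1-b_t/b_N\ge\tfrac12.$$

Fix $k$ and put $\rho_t=(E_t-b_t^2w_k^2)_+^{1/2}$. For $t<M$, Lemma A.2 and (10) give

$$E_{t+1}-b_{t+1}^2w_k^2\le\rho_t^2-2\gamma_tJ_t-2b_tw_k^2\le\rho_t^2-2\gamma_th_k\rho_t.$$

So $\rho_{t+1}\le(\rho_t-\gamma_th_k)_+$.

Let $s_k$ be the smaller of $M$ and the first time with $E_t\le b_t^2w_k^2$, and put $\beta_k=b_{s_k}$. Then $0=s_0\le\dots\le s_d=M$. If $s_k>s_{k-1}$, then $\rho_{s_{k-1}}\le\beta_{k-1}h_k$ and $\rho_{s_k-1}>0$. Between these times, $1/\gamma_t\le1+2\beta_k/b_N$. It follows that

$$\beta_k-\beta_{k-1}-1\le\beta_{k-1}(1+2\beta_k/b_N).$$

This also holds when $s_k=s_{k-1}$. Rearranging, and enlarging $\beta_{k-1}\beta_k$ to $(\beta_{k-1}+1)(\beta_k+1)$, gives

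$$\frac1{\beta_{k-1}+1}+\frac2{b_N}\le2\Big(\frac1{\beta_k+1}+\frac2{b_N}\Big).$$

Since $\beta_0=B$ and $\beta_d\ge b_N/2$, we obtain $1/(B+1)\le2^{d+2}/b_N$. Hence $b_N\le2^{d+3}B$.

**The decay.** We have $\langle v_t,c_t\rangle\ge E_t-b_t\|r_t-c_t\|_1$. Using $b_t\ge1$ and (10),

$$\|v_{t+1}\|^2\le\|v_t\|^2-2E_t+2b_t\mathcal H_t\le\|v_t\|^2-2E_t+b_t(E_t-E_{t+1}).$$

Thus $\|v_t\|^2+b_tE_t$ is nonincreasing. At time $N$ we have $J_N\le1$, so $E_N\le b_N$ and this quantity is at most $2b_N^2$. ∎

#### A.2.2 Proof of Proposition 4.3

In this proof, inner products and norms use unnormalized weights with total at most $3d$. This does not affect (1), and we normalize at the end. Put

$$m=d-1,\qquad \eta=\frac1{4d},\qquad \delta=\frac\eta{2d},\qquad Q=\frac{16}{\delta\eta},\qquad L_k=\frac{2Q^{k-1}}\delta.$$

Choose $\kappa\in(0,\delta/d]$, depending only on $d$, so small that $\nu:=2d^2\kappa/\delta$ satisfies

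$$\nu\le\tfrac1{12},\qquad 4dL_m(4d^2\kappa+5d\nu)\le\tfrac1{16}.\tag{11}$$

**The instance.** There are points $1,\dots,m$ of weight $1$, points $2',\dots,m'$ of weights $u_2,\dots,u_m$, a point $*$ of weight $d$, and a point $\circ$. For $k\le m$, define the feature $f_k$ by

$$f_k(k)=1,\quad f_k(k')=L_k,\quad f_k(*)=-\kappa,\qquad f_k(j)=-\delta,\quad f_k(j')=1\quad(j>k).$$

It is zero elsewhere, and the entry at $k'$ is omitted for $k=1$. Define the weights by downward recursion:

$$u_kL_k=\delta-\sum_{j>k}(\delta^2+u_j)-d\kappa^2.$$

Induction gives $u_kL_k\in[\delta/2,\delta]$ and $u_k\le\delta^2$. The recursion says exactly that $\langle f_i,f_k\rangle=0$ for $i<k$. Also,

$$Q^{k-1}\le\|f_k\|^2\le4Q^{k-1},\qquad \|f_k-\mathbf 1_k\|_1\le\eta.\tag{12}$$

Let $P_0$ project onto the span of $f_1,\dots,f_m$, and put $\psi=\mathbf 1_*-P_0\mathbf 1_*$. Expanding in this orthogonal basis gives $\|\psi-\mathbf 1_*\|_\infty\le\nu$, and clearly $\|\psi\|^2\le d$.

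The last feature is $f_d=\psi+L\mathbf 1_\circ$. We choose $L$ and the weight $u$ of $\circ$ so that $uL=1/(8T)$ and $uL^2=8dT$. Then $f_d$ is orthogonal to the other features, and

$$8dT\le\|f_d\|^2\le9dT,\qquad \|f_d-\mathbf 1_*\|_1\le d/2.\tag{13}$$

The labels are $y=Bf_1$, which lie in $[-B,B]$.

Write $g_k(t)=\langle r_t,f_k\rangle$ and $z_k=g_k/\|f_k\|^2$, so that $r_t=\sum_kz_kf_k$. Initially $g_1\ge B$ and all other $g_k$ vanish. By (12) and (13),

$$|\partial g_k+c_t(k)|\le\eta\quad(k\le m),\qquad |\partial g_d+d\,c_t(*)|\le d/2.\tag{14}$$

We consider only times $t\le T$. Then $|g_d|\le2dT$, so $\|z_d\psi\|_\infty\le1/2$. Hence

$$r_t(j)\le z_j-\delta\sum_{i<j}z_i+\tfrac12,\qquad r_t(*)\le-\kappa\sum_{i\le m}z_i+\tfrac12.\tag{15}$$

By induction on $t$, we have $z_j\ge-4$ for all $j\le m$. Indeed, a step changes $z_j$ by at most $2$. If $z_j\le-2$, then (15) gives $r_t(j)\le-1$, so $z_j$ increases.

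**The warm-up.** Let $s_0=0$, $s_1=B/2$, and $s_k=2s_{k-1}/(1+2\eta)$ for $2\le k\le m$. We claim that, for $B$ large in terms of $d$ and $s_{k-1}\le t<s_k$,

$$g_k(t)\ge\eta s_k,\qquad c_t(j)=-1\quad(k<j\le m),\qquad c_t(*)=-1.\tag{16}$$

For $k=1$, the first assertion follows from $g_1\ge B-(1+\eta)t$. For $k>1$, the earlier phases give $c_t(k)=-1$ at all times before $s_{k-1}$. So (14) yields

$$g_k(t)\ge2s_{k-1}-(1+\eta)t\ge\eta s_k.$$

Consequently $\delta z_k\ge4s_k/Q^k$, whereas $z_j\le2s_k/Q^k$ for $k<j\le m$. By (15),

$$r_t(j)\le1-2s_k/Q^k,\qquad r_t(*)\le\tfrac12-\kappa(z_k-4d).$$

Both are at most $-1$ for large $B$. This proves (16).

Put $T_0=\lceil s_m\rceil$. Then $T_0\ge B/2$ and $T_0\ge2^{d-3}e^{-2\eta d}B\ge2^{d-4}B$. At each $t<T_0$, some $g_k$ with $k\le m$ is at least $\eta B/2$. By (12), this proves the first assertion of the proposition. By (14) and (16), we also have $g_d(T_0)\ge dT_0/2$.

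**The decay.** Let $a_t=P_0r_t$. Away from $\circ$ we have $r_t=a_t+z_d\psi$, and hence $|r_t-c_t|\le(|a_t|-1/2)_+$. Moreover, $a_{t+1}=P_0(r_t-c_t)$, and $P_0$ ignores the value at $\circ$. Since $\|a_t\|_\infty\le dL_m\|a_t\|$ and $\|a_0\|\le\sqrt2B$, inequality (3) shows that $a_t\ne0$ in at most $4dL_mB$ rounds.

Away from $\circ$, write $c_t=z_d\psi+\zeta_t$. Then $|\zeta_t|\le3/2$, and $\zeta_t=0$ whenever $a_t=0$. Clipping is monotone and 1-Lipschitz, so $\zeta_t(*)\le a_t(*)_+\le4d\kappa$. Thus $\langle\psi,\zeta_t\rangle\le4d^2\kappa+5d\nu$, and

$$g_d(t+1)\ge\Big(1-\frac{\|\psi\|^2}{\|f_d\|^2}\Big)g_d(t)-(4d^2\kappa+5d\nu)\,\mathbf 1\{a_t\ne0\}-\frac1{8T}.$$

The first factor lies in $[1-1/(8T),1]$. Iterating from $T_0$ to $T$ and using (11),

$$g_d(T)\ge\frac78\cdot\frac{dT_0}2-\frac B{16}-\frac18\ge\frac{dT_0}4.$$

After normalizing the weights, the mean squared error in round $T$ is at least

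$$\frac{g_d(T)^2}{3d\,\|f_d\|^2}\ge\frac{T_0^2}{432\,T}.\qquad∎$$
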